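\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\operatorname{\mathbb E}}
\renewcommand{\Pr}{\operatorname{\mathbb P}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\I}{\mathbf I}
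\newcommand{\op}{\mathrm{op}}
\newcommand{\fr}{\mathrm{F}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Robust Sparse Estimation with Limited Memory:\\
Tight Sample Bounds under Huber Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many samples robust sparse estimation takes when the data cannot be stored. We consider Gaussian $k$-sparse mean estimation, linear regression, and PCA on $\R^d$ under Huber contamination at rate $\eps$, with $k$ and $1/\eps$ at least polylogarithmic in $d$. For each task, the number of samples that a one-pass algorithm with $S$ bits of memory needs to reach the optimal error is
\[
\tilde\Theta\Big(\frac{k^4}{\eps^6}\cdot\frac{d^2}{S^2}\Big)
\qquad\text{whenever}\qquad
\poly(k/\eps)\le S\le\frac{d}{\eps^2\polylog d}.
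\]
The upper bound is attained in polynomial time, and the lower bound is unconditional. In particular, for small $\eps$ and near-linear memory, outliers raise the cost of estimating a sparse mean to error $O(\eps)$ from $\tilde O(k/\eps^2)$ to $\tilde\Theta(k^4/\eps^6)$ samples. The main technical ingredient is a bound on how well $S$ bits can predict a bilinear martingale along random sparse directions.
\end{abstract}

\section{Introduction}

Robust statistics designs estimators that remain accurate when part of the data does not follow the model \cite{Hub64,DK23}. We work in its classical contamination model.

\begin{definition}[Huber Contamination]
Given a distribution $G$ of inliers, $\eps$-corrupted samples from $G$ are independent draws from $(1-\eps)G+\eps B$, where the outlier distribution $B$ is unknown and arbitrary.
\end{definition}

When the parameter of $G$ has only $k\ll d$ nonzero coordinates, one hopes for a sample size that barely depends on $d$. Three standard problems of this kind follow.

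\begin{definition}[Robust Sparse Estimation]\label{def:tasks}
An algorithm is given $k$, $\eps$, and $\eps$-corrupted samples from $G$. It has \emph{error constant} $C$ if, on every instance, the following holds with probability at least $2/3$.
\begin{itemize}
\item Mean estimation: $G=\cN(\mu,\I)$, where $\mu$ is $k$-sparse and $\|\mu\|_\infty\le d$. We require $\|\widehat\mu-\mu\|_2\le C\eps$.
\item Linear regression: $G$ is the law of $(x,y)$ with $x\sim\cN(0,\I)$ and $y\sim\cN(\beta^\top x,1)$, where $\beta$ is $k$-sparse and $\|\beta\|_2\le1$. We require $\|\widehat\beta-\beta\|_2\le C\eps$.
\item PCA: $G=\cN(0,\I+\rho vv^\top)$, where $v$ is a $k$-sparse unit vector and $\rho$ is known. We require $\|\widehat v\widehat v^\top-vv^\top\|_\fr\le C\eps/\rho$.
\end{itemize}
\end{definition}

These errors are the best possible up to the value of $C$. Diakonikolas, Kane, Karmalkar, Pensia, and Pittas \cite{DKKPP24} attain all three in polynomial time from $\tilde O(k^2/\eps^2)$ samples. Their algorithms revisit the whole dataset, which occupies $\tilde O(dk^2/\eps^2)$ bits.

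Neither sparsity nor robustness alone calls for that much space. Without outliers, a running average followed by hard thresholding estimates a sparse mean to error $\eps$ with $\tilde O(d)$ bits and $O(k\log d/\eps^2)$ samples. Without sparsity, there are robust mean estimators that use $\tilde O(d)$ bits and $\poly(d/\eps)$ samples \cite{DKPP22}. We study what happens when both are present.

\begin{definition}[One-Pass Algorithm]
A one-pass algorithm with $S\ge1$ bits of memory starts in a fixed state $M_0$. On reading the sample $x_t$, it moves to the state $M_t=f_t(M_{t-1},x_t)\in\{0,1\}^S$. Its output is a function of $M_n$. All these maps are arbitrary measurable functions and may depend on a free random string.
\end{definition}

\begin{question}\label{q:main}
Can a one-pass algorithm with near-linear memory reach the optimal error from $\tilde O(k^2/\eps^2)$ samples? More generally, how many samples does it need with $S$ bits?
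\end{question}

The answer to the first part is no. We answer the second part up to logarithmic factors, in a range of $S$ that extends from $\poly(k/\eps)$ to nearly $d/\eps^2$.

\subsection{Our Results}

Both theorems are for sufficiently large $d$ and for
\begin{equation}\label{eq:regime}
\log^2d\le k\le\sqrt d,\qquad 1/d\le\eps\le1/\log^3d,\qquad \eps\log^2d\le\rho<1 .
\end{equation}

\begin{theorem}[One-Pass Algorithms]\label{thm:upper}
There are absolute constants $C,c$ with the following property. For each task in Definition~\ref{def:tasks} and every $(k/\eps)^c\le S\le d/\eps^2$, there is a one-pass algorithm with $S$ bits of memory and error constant $C$ that runs in $\poly(d)$ time and uses
\[
n\le\frac{k^4d^2}{\eps^6S^2}\,\log^cd
\]
samples.
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lower}
For every $C\ge1$ there is a constant $c$ with the following property. For each task in Definition~\ref{def:tasks}, every one-pass algorithm with $S\le d/(\eps^2\log^cd)$ bits of memory and error constant $C$ uses
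\[
n\ge\frac1{\log^cd}\,\min\Big\{\frac{k^4d^2}{\eps^6S^2},\ \frac{d^2}{\eps^2S}\Big\}
\]
samples, regardless of its running time.
\end{theorem}

The first term is the minimum when $S\ge(k/\eps)^4$, so the two theorems match. For mean estimation they extend to small constant $\eps$, with $d^{o(1)}$ in place of the logarithmic factors in Theorem~\ref{thm:lower} (Remark~\ref{rem:constant}).

To answer Question~\ref{q:main}, take $S=\tilde\Theta(d)$ and let $\eps$ be below a suitable inverse polylogarithm of $d$. If $k/\eps$ is at most a small power of $d$, then the sample complexity is $\tilde\Theta(k^4/\eps^6)$. If $k/\eps\ge d^{1/4}$, then it is $\tilde\Omega(d/\eps^2)$, which is what an unrestricted estimator needs for a \emph{dense} mean.

Outliers also change how the cost scales with $S$. On clean data one can average $\tilde\Theta(S)$ coordinates at a time, which takes $\tilde O(kd/(\eps^2S))$ samples for $\tilde O(k)\le S\le d$. Under contamination the factor $d/S$ is squared.

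\subsection{Our Techniques}

We first explain the rate. Spread a mean of norm $C\eps$ evenly over $k$ coordinates. Outliers can make every single coordinate look standard Gaussian, but they then create correlations of order $\eps/k$ within the support. Seeing one such correlation takes $m\approx k^2/\eps^2$ samples. With $S$ bits we can store that many samples on a fraction $\alpha\approx S/(md)$ of the coordinates. A random set of this density contains two support coordinates with probability about $(\alpha k)^2$. Trying random sets therefore costs $m/(\alpha k)^2=k^4d^2/(\eps^6S^2)$ samples.

At accuracy $\eps/k$, this search examines only about a $1/k^2$ fraction of all pairs, so it cannot evaluate the certificate used in \cite{DKKPP24}. Moreover, arbitrary outliers can create many decoy correlations and can thin out the true ones. We first filter until the graph of correlated pairs has no large matching. We then sample its edges at every scale and expand twice around them. Each support coordinate that escapes starts few paths of length two. This bounds the operator norm of the correlations that we missed, and hence the signal that we missed. Few coordinates are selected, so we can store them and run the algorithms of \cite{DKKPP24}.

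For the lower bound, we construct outliers whose likelihood ratio against a null distribution is one plus a sum of bilinear terms in hidden sparse directions. We follow the likelihood ratio of the memory state and truncate it when it grows, in the spirit of \cite{Raz16,GRT18}. Its growth over a window of time is at most the conditional expectation of a bilinear martingale, given the state at the end of the window. We divide the information in that state among the coordinates. Apart from a lower-order term, the conditional expectation is small unless \emph{two} support coordinates each receive about $k^2/\eps^2$ bits. This is the event on which the random search succeeds. Truncation levels tied to the binary expansion of time then add up the windows with only a logarithmic loss.

\subsection{Related Work}

\paragraph{Robust Sparse Estimation} Efficient algorithms begin with \cite{BDLS17}. Optimal error under Huber contamination was obtained in \cite{DKKLMS18} for dense means and in \cite{DKKPP24} for the tasks above. From the latter we take the plan of filtering with tests on disjoint coordinates and then isolating a small coordinate set. Pensia \cite{Pen24} used correlation detection to reduce the running time. Iakovidis and Pensia \cite{IP26} search neighborhoods in the graph of large correlations, as our last stage does. The evidence that $k^2$ samples are needed for efficient algorithms comes from statistical query bounds \cite{DKS17} and from a variant of the planted clique conjecture \cite{BB20}. Our hard instances refine the moment-matching idea of \cite{DKS17}: they must hide entire coordinate marginals, and not only the mean.

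\paragraph{Streaming Robust Statistics} Low-memory robust estimators for dense parameters were given in \cite{DKPP22}. The preprint \cite{MST26} includes a one-pass lower bound for robust Gaussian mean testing under total variation contamination. That adversary may also delete probability mass, whereas ours may only add it.

\paragraph{Memory--Sample Tradeoffs} For sparse problems without outliers, \cite{SD15,BGMNW16} prove tradeoffs that are linear in the dimension. Garg, Hastings, Pabbaraju, and Sharan \cite{GHPS26} prove multi-pass bounds for sparse Gaussian mixtures and sparse PCA, such as $nS=\Omega(d^{0.99}/k)$ for the latter with one pass. Improving on \cite{Sha14}, Dagan and Shamir \cite{DS18} prove $nS=\tilde\Omega(d^2/r^2)$ for finding one pair of coordinates with correlation $r$, provided that $r$ is polynomially small in $d$. The second term of Theorem~\ref{thm:lower} has this form. They observe that for larger $r$ one can do better by storing samples, and that is the regime of our first term. To our knowledge, no earlier result shows that near-linear memory increases the sample complexity of the tasks in Definition~\ref{def:tasks} beyond $\tilde O(k^2/\eps^2)$.

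\section{Preliminaries}

\textbf{Notation} We set $\lambda:=\lceil A\log d\rceil$ for a large absolute constant $A$. A quantity is \emph{negligible} if it is at most $d^{O(1)}e^{-\Omega(\lambda)}$. By the choice of $A$, each such quantity below is at most $d^{-100}$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log d$. We write $x_H$ for the restriction of a vector to $H\subseteq[d]$. We write $LP$ for the signed measure with density $L$ relative to $P$, and $\|\cdot\|_1$ for the total mass of the absolute value of a signed measure.

\begin{fact}[\cite{DKKPP24}]\label{fact:offline}
Let $\eps$ be below a small absolute constant. For PCA, let $\Omega(\eps\log(1/\eps))<\rho<1$. Each task in Definition~\ref{def:tasks} has an algorithm with error constant $O(1)$ and success probability $0.9$ that uses $(k^2\log d/\eps^2)\polylog(1/\eps)$ samples and runs in time polynomial in the size of its input.
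\end{fact}

\begin{fact}\label{fact:prob}
The following are standard.
\begin{enumerate}
\item[(a)] If $X,Y$ are centered and jointly Gaussian with correlation $r$, then $\E[\sgn X\sgn Y]=\frac2\pi\arcsin r$.
\item[(b)] If $0<s\le s'$, then $\cN(0,s')\ge\sqrt{s/s'}\,\cN(0,s)$ as measures.
\item[(c)] Every distribution $\nu$ satisfies $\|\E_{X\sim\nu}X\|_2^2\le2\,\mathrm{KL}(\nu\,\|\,\cN(0,\I))$.
\item[(d)] For vectors $a_i$ and independent uniform signs $\sigma_i$, we have $\|\sum_i\sigma_ia_i\|_2^2\le\lambda\sum_i\|a_i\|_2^2$ with probability at least $1-2e^{-\lambda/2}$ \cite{Pin94}.
\end{enumerate}
\end{fact}

\section{One-Pass Algorithms}

All three algorithms use one screening procedure, which reads a single bit per coordinate. Section~\ref{sec:alg} describes it, Section~\ref{sec:screen} analyzes it, and Section~\ref{sec:tasks} applies it.

\begin{proposition}[Screening]\label{prop:screen}
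Let $2\le k\le d$, $1/d\le\eps\le1/2$, and $(k\lambda/\eps)^{22}\le S\le d/\eps^2$. Let $P=(1-\eps)G+\eps B$ be a distribution on $\{\pm1\}^d$. Suppose that, under $G$, the coordinates outside an unknown set $T^*$ of size at most $k$ are independent uniform signs. Algorithm~\ref{alg:screen} uses $O(S/\lambda)$ bits, $O(\lambda^9k^4d^2/(\eps^6S^2))$ samples, and $\poly(d)$ time. Except with negligible probability, it returns a set $H$ of size at most $(k\lambda/\eps)^{19}$ such that every unit vector $\xi$ supported on $T^*\setminus H$ satisfies
\begin{equation}\label{eq:cert}
2\sum_i\xi_i\E_G[b_i]+\sum_{i\ne j}\xi_i\xi_j\E_G[b_ib_j]\le27\eps .
\end{equation}
\end{proposition}

\subsection{Algorithm Description and Pseudocode}\label{sec:alg}

Set
\[
r_0=\frac\eps k,\quad \alpha=\frac{S\eps^2}{\lambda^2k^2d}\le\frac1{k^2},\quad N_0=\Big\lceil\frac\lambda{r_0^2}\Big\rceil,\quad N_1=16k^3N_0,\quad\Delta=16k^2N_1 .
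\]
The algorithm maintains a filter $w:\{\pm1\}^d\to\{0,1\}$. An \emph{edge} is a set $e\subseteq[d]$ of size one or two, and an edge of size one is a \emph{loop}. Let $b_e=\prod_{i\in e}b_i$ and define
\[
c_e=\E_P[w(b)b_e],\qquad \cE_r=\{e:|c_e|\ge r\}.
\]
A \emph{matching} is a set of disjoint edges. A \emph{greedy matching} keeps an incoming edge if it is disjoint from those already kept.

A \emph{probe of $W\subseteq[d]$ at level $r$} stores $w(b)$ and $b_W$ for $\lceil\lambda/r^2\rceil$ fresh samples. It computes the empirical value $\widehat c_e$ for each $e\subseteq W$ in turn, and reports $e$ if $|\widehat c_e|\ge3r/4$. In a \emph{random probe}, $W$ contains each coordinate independently with probability $\alpha$.

\begin{algorithm}[h]
\caption{Screening}\label{alg:screen}
\begin{algorithmic}[1]
\State $w\gets1$.
\Repeat\Comment{Filtering}
\State Run $\lceil\alpha^{-2}k^{-3}\rceil$ random probes at level $r_0$.
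\State Meanwhile, build a new greedy matching $\cM$ of the reported edges, up to size $N_0$.
\If{$|\cM|=N_0$}
\State Let $F(b)=\frac1{N_0}\sum_{e\in\cM}\sgn(\widehat c_e)\,b_e$ and update $w\gets w\cdot\mathbf 1(F\le r_0/4)$.
\EndIf
\Until{$|\cM|<N_0$}
\For{$r\in\{2r_0,4r_0,8r_0,\dots\}$ with $r\le1$}\Comment{Seeding}
\State Run $t_r=\lceil\lambda^3r^2/(\eps\alpha)^2\rceil$ random probes at level $r$.
\EndFor
\State Let $H_0$ be the vertex set of a single greedy matching of all edges reported during seeding.
\For{$a=0,1$}\Comment{Expansion}
\State Split $[d]$ evenly into $\lceil1/\alpha\rceil$ parts. For each part $W$, probe $W\cup H_a$ at level $4r_0$.
\State Form $H_{a+1}$ by adding to $H_a$ the first $\Delta$ distinct reported neighbors of each $j\in H_a$.
\EndFor
\State \Return $H=H_2$.
\end{algorithmic}
\end{algorithm}

\subsection{Proof of Proposition~\ref{prop:screen}}\label{sec:screen}

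We ignore events of negligible probability, and the algorithm aborts if it would exceed its resource bounds. By Hoeffding's inequality, every estimate in a probe at level $r$ is accurate to within $r/4$. Hence the probe reports all edges of $\cE_r$ inside $W$. It reports only edges of $\cE_{r/2}$, and it gets their signs right.

\begin{claim}\label{cl:filter}
The filter is updated at most $5k$ times. At the end of filtering, $\E_G[1-w]$ is negligible and $\cE_{r_0}$ has no matching of size $N_1$.
\end{claim}
\begin{proof}
Just before an update, $\E_P[wF]\ge r_0/2$. Since $F\le1$, the update removes $P$-mass at least $r_0/4$. At most $k$ edges of $\cM$ meet $T^*$, and they contribute at most $k/N_0\le r_0/8$ to $F$. Under $G$ the other terms are independent uniform signs, so $\Pr_G[F>r_0/4]\le e^{-\lambda/128}$. After $i$ updates we thus have $ir_0/4\le\eps+ie^{-\lambda/128}$. This gives $i\le5k$ and the bound on $\E_G[1-w]$.

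Suppose that $\cE_{r_0}$ has a matching of size $N_1$ at the start of a round. Each of its edges lies inside some probe with probability at least $1-\exp(-k^{-3})\ge1/(2k^3)$. These events are independent because the edges are disjoint. By a Chernoff bound, at least $4N_0$ of the edges are reported. Each edge of $\cM$ blocks at most two of them, so $\cM$ reaches size $N_0$ and this is not the last round.
\end{proof}

From now on $w$ is fixed. Seeding reports only edges of $\cE_{r_0}$, so $|H_0|\le2N_1$. Also, $H_0$ meets every edge reported during seeding. Call a coordinate a \emph{hub} if it has more than $\Delta$ neighbors in $\cE_{2r_0}$.

\begin{claim}\label{cl:hubs}
The set $H_0$ contains every hub and every $i$ with $|c_{\{i\}}|\ge2r_0$.
\end{claim}
\begin{proof}
The expected number of probes at level $2r_0$ that contain $i$ is at least $\lambda^3/(k^2\alpha)\ge\lambda^3$. So at least $1/(k^2\alpha)\ge1$ of them contain $i$, and a loop of $\cE_{2r_0}$ at $i$ is reported. Now condition on which probes contain $i$. Each neighbor of $i$ independently lies in one of them with probability at least $1/(2k^2)$. If $i$ is a hub, then at least $\Delta/(4k^2)>|H_0|$ distinct edges at $i$ are reported. Since $H_0$ meets all of them, $i\in H_0$.
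\end{proof}

\begin{claim}\label{cl:norm}
Every unit vector $\xi$ supported on $T:=T^*\setminus H$ satisfies $\sum_{i\ne j}\xi_i\xi_jc_{\{i,j\}}\le7\eps$.
\end{claim}
\begin{proof}
Let $T_0$ consist of the elements of $T^*$ that are not hubs. It is determined before seeding, and $T\subseteq T_0$ by Claim~\ref{cl:hubs}. Fix a level $r\ge4r_0$ and consider the graph that $\cE_r$ induces on $T_0$, without loops. For $i\in T_0$, let $E_{i,r}$ be the set of edges of this graph that contain a neighbor of $i$ in this graph.

Suppose that $|E_{i,r}|\ge(\eps/(\lambda r))^2$. A random probe meets $T^*$ in exactly a given pair with probability at least $\alpha^2(1-\alpha)^k\ge\alpha^2/2$, and these events are disjoint. So seeding misses all of $E_{i,r}$ with probability at most $\exp(-t_r|E_{i,r}|\alpha^2/2)\le e^{-\lambda/2}$. Hence it reports some $\{j,l\}\in E_{i,r}$ with $j$ adjacent to $i$, and $H_0$ contains $j$ or $l$. Expanding a coordinate that is not a hub adds all its neighbors in $\cE_{4r_0}$. Therefore $j\in H_1$ and $i\in H_2$.

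Thus $|E_{i,r}|<(\eps/(\lambda r))^2$ for every $i\in T$. Let $\mathbf A_r$ be the adjacency matrix of the graph restricted to $T$. Row $i$ of $\mathbf A_r^2$ sums to at most $2|E_{i,r}|$, so $\|\mathbf A_r\|_\op\le\sqrt2\,\eps/(\lambda r)$. For distinct $i,j\in T$ we have $|c_{\{i,j\}}|\le4r_0+\sum_{r\ge4r_0}2r(\mathbf A_r)_{ij}$, and there are at most $\lambda$ levels. The quadratic form is therefore at most $4r_0k+2\sqrt2\,\eps\le7\eps$.
\end{proof}

Claims~\ref{cl:hubs} and~\ref{cl:norm} give
\[
\E_P[w(b)(1+\xi^\top b)^2]\le2+4r_0\sqrt k+7\eps\le2+11\eps .
\]
The integrand is nonnegative and $P\ge(1-\eps)G$. Moreover, $(1+\xi^\top b)^2\le4k$ and $\E_G[1-w]$ is negligible. Hence $\E_G[(1+\xi^\top b)^2]\le2+27\eps$, which is \eqref{eq:cert}.

It remains to count resources. Filtering uses $O(\lambda/(\eps\alpha)^2)$ samples and seeding uses $O(\lambda^5/(\eps\alpha)^2)$. Expansion uses $O(\lambda k^2/(\eps^2\alpha))$, which is no larger because $\alpha\le k^{-2}$. We have $|H|\le2N_1(1+\Delta)^2=O(k^{19}\lambda^3/\eps^6)$. Each probe stores $O((\alpha d+|H|)N_0)$ bits, and the filter takes $O(kN_0\log d)$ bits. The total is $O(S/\lambda)$.\qed

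\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:tasks}

In each task we map samples to sign vectors, which preserves Huber contamination, and take $T^*$ to be the support of the parameter. After screening, we store $\tilde O(k^2/\eps^2)$ fresh samples on the selected coordinates and apply Fact~\ref{fact:offline}. This takes $\poly(k\lambda/\eps)$ space.\footnote{To store a sample, clip each entry to $[-2d,2d]$ and record its cell in a grid of mesh $d^{-100}$. The subroutine receives a uniform point of that cell. This changes the joint law of the stored inliers by $o(1)$ in total variation. It is the only use of the bound on $\|\mu\|_\infty$.}

Write $T=T^*\setminus H$ and $\nu=\E_G[b]$. Taking $\xi=\nu_T/\|\nu_T\|_2$ in \eqref{eq:cert} shows that
\begin{equation}\label{eq:nu}
\|\nu_T\|_2\le14\eps\qquad\text{if }\ \nu_i\nu_j\E_G[b_ib_j]\ge0\ \text{ for all }i\ne j .
\end{equation}

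\paragraph{Mean Estimation} Use $b_i=\sgn x_i$. Then $\nu_i=2\Phi(\mu_i)-1$, where $\Phi$ is the Gaussian distribution function, and $\E_G[b_ib_j]=\nu_i\nu_j$. By \eqref{eq:nu}, $\|\nu_T\|_2\le14\eps$. Since $|\mu_i|\le2|\nu_i|$ when $|\nu_i|\le1/2$, we get $\|\mu_T\|_2=O(\eps)$. Fact~\ref{fact:offline} estimates $\mu_H$ to error $O(\eps)$, and we output zero elsewhere.

\paragraph{Linear Regression} Use $b_i=\sgn(y)\sgn(x_i)$. Then $\E_G[b_ib_j]=0$, and $|\nu_i|=\Omega(|\beta_i|)$ by Fact~\ref{fact:prob}(a). So $\|\beta_T\|_2=O(\eps)$. For inliers, $(x_H,y)$ follows a regression model with regressor $\beta_H$ and noise variance $1+\|\beta_T\|_2^2$. By Fact~\ref{fact:prob}(b), the restricted samples are $2\eps$-corrupted samples from the model with noise variance $1$. Fact~\ref{fact:offline} now estimates $\beta_H$ to error $O(\eps)$.

\paragraph{PCA} We first screen twice and let $H$ be the union of the outputs. The first call uses $b_i=\sgn(|x_i|-\Phi^{-1}(3/4))$, for which $\nu_i=\Omega(\rho v_i^2)$. Taking $\xi$ to be a basis vector in \eqref{eq:cert} gives $\rho\|v_T\|_\infty^2=O(\eps)$. The second call uses $b_i=\sgn x_i$. Here $\nu=0$, and $\E_G[b_ib_j]$ has the sign of $v_iv_j$ and magnitude at least $\rho|v_iv_j|/\pi$. Taking $\xi=v_T/\|v_T\|_2$ gives $\rho(\|v_T\|_2^2-\|v_T\|_\infty^2)=O(\eps)$. Hence $\rho\|v_T\|_2^2\le C_1\eps$ for an absolute constant $C_1$.

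On any set $H'\supseteq H$, the inliers follow a spiked model with direction $u=v_{H'}/\|v_{H'}\|_2$ and strength in $[\rho-C_1\eps,\rho]$. By Fact~\ref{fact:prob}(b), the restricted samples are $O(\eps)$-corrupted samples from the model with the known strength $\rho-C_1\eps$. So Fact~\ref{fact:offline} estimates $uu^\top$ to error $O(\eps/\rho)$.

Applying this with $H'=H$ gives a unit vector $\widehat u$ supported on $H$ with $\widehat u^\top v\ge1/2$, after replacing $v$ by $-v$ if necessary. Now screen the coordinates outside $H$ with $b_i=\sgn(\widehat u^\top x)\sgn(x_i)$. By Fact~\ref{fact:prob}(a), $\nu_i$ has the sign of $v_i$ and magnitude $\Omega(\rho|v_i|)$, and $\E_G[b_ib_j]$ has the sign of $v_iv_j$. Let $H'$ be the union of all three outputs. By \eqref{eq:nu}, the part of $v$ outside $H'$ has norm $O(\eps/\rho)$. A second application of Fact~\ref{fact:offline}, on $H'$, gives error $O(\eps/\rho)$. The overall success probability is at least $0.8-o(1)$.\qed

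\section{The Lower Bound}

Section~\ref{sec:family} states a lower bound for a general class of planted distributions. Sections~\ref{sec:key} and~\ref{sec:cap} prove it. Section~\ref{sec:hard} shows that Huber contamination produces such distributions for all three tasks.

\subsection{Bilinear Perturbations}\label{sec:family}

Let $\ell$ be a power of two that divides $N\le d$, and split $[N]$ into $\ell$ equal \emph{blocks}. Let $\cV\subset\R^N$ consist of the vectors with exactly one nonzero entry in each block, equal to $\pm\ell^{-1/2}$.

A sample has the form $x=(x^0,x^1,\dots,x^J)$ with $2\le J\le\lambda^2$. Under the null distribution $P_0$ these parts are independent, $x^0$ is an arbitrary random vector, and $x^1,\dots,x^J\sim\cN(0,\I_N)$. The hidden parameter $\omega=(\omega^1,\dots,\omega^J)$ is uniform on $\cV^J$. We write $z_j=\langle\omega^j,x^j\rangle$.

\begin{definition}
A family of distributions $\{P_\omega\}$ is a \emph{$\theta$-bilinear perturbation} of $P_0$ if, for every $\omega$,
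\[
\|P_\omega-L_\omega P_0\|_1\le d^{-20},\qquad\text{where}\quad L_\omega=1+\sum_{j<j'}\psi_{jj'}\,z_jz_{j'} ,
\]
and each $\psi_{jj'}$ is a function of $x^0$ and $(z_l)_{l\ne j,j'}$ with values in $[-\theta,\theta]$.
\end{definition}

\begin{proposition}\label{prop:lower}
Let $\{P_\omega\}$ be a $\theta$-bilinear perturbation of $P_0$ with $\theta\le\sqrt d$. Consider a one-pass algorithm with $n\le d^4$ samples and $S\le N/(\theta^2\lambda^{17})$ bits. Every event $E$ determined by its output satisfies
\[
\E_\omega\Pr_{P_\omega}[E]\le\frac32\Pr_{P_0}[E]+(1+\theta)\lambda^{O(1)}\,n\Big(\frac{S\theta^2}{N^2}+\frac{S^2\theta^6}{N^2\ell^4}\Big)+o(1).
\]
\end{proposition}

\subsection{Predicting a Bilinear Martingale from $S$ Bits}\label{sec:key}

Let $m\le d^4$. Consider random vectors $h_1,g_1,g_1',\dots,h_m,g_m,g_m'$, and let $\cG_s$ be the $\sigma$-field generated by the vectors that precede $g_s$ in this list. Assume that $(g_s,g_s')\sim\cN(0,\I_{2N})$ is independent of $\cG_s$. For $p,q\in\cV$, let $a_s(p,q)\in[-1,1]$ be $\cG_s$-measurable. Let $M$ be any random variable that takes at most $2^S$ values. For fixed $p,q$, define the following function of $M$:
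\[
D(p,q)=\E\Big[\sum_{s=1}^ma_s(p,q)\langle p,g_s\rangle\langle q,g_s'\rangle\ \Big|\ M\Big].
\]

\begin{lemma}[Prediction Lemma]\label{lem:key}
Let $p,q$ be uniform on $\cV$, independent of each other and of the variables above. For every $\zeta\ge6\lambda^3\sqrt{S/N}$,
\[
\Pr[|D(p,q)|>\zeta]\le\lambda^{O(1)}\,m\Big(\frac S{N^2\zeta^2}+\frac{S^2}{N^2\ell^4\zeta^6}\Big)+d^{-20}.
\]
\end{lemma}

The coefficients may depend on $(p,q)$ in any way, so $D$ need not be bilinear. The next lemma supplies cancellation over time despite this.

\begin{lemma}\label{lem:rows}
Let $\mathbf W\in\R^{N\times m}$ be a random matrix with $\E e^{\langle\mathbf A,\mathbf W\rangle}\le e^{\|\mathbf A\|_\fr^2/2}$ for all $\mathbf A$. Let $U\in\R^m$ be a random vector, possibly dependent on $\mathbf W$, with $\E\|U\|_2^4\le d^{20}$. Then
\[
\E\sum_{j=1}^N\big(|(\mathbf WU)_j|-\sqrt\lambda\,\|U\|_2\big)_+^2\le\lambda m\E\|U\|_2^2+d^{-2}.
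\]
\end{lemma}
\begin{proof}
Let $\Gamma=\max_{T\subseteq[N]}(\|\mathbf W_T\|_\op^2-\lambda|T|)$, where $\mathbf W_T$ consists of the rows in $T$. Take $T$ to be the set of nonzero terms in the sum, and use $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$. This bounds the sum by $\Gamma\|U\|_2^2$.

For a fixed $T$ of size $i$, a union bound over $\frac14$-nets of the two unit spheres gives $\Pr[\|\mathbf W_T\|_\op^2>x]\le9^{m+i}e^{-x/8}$. Hence, for $x\ge0$,
\[
\Pr[\Gamma>\lambda m+x]\le\sum_{i\ge1}N^i9^{m+i}e^{-(\lambda(m+i)+x)/8}\le d^{-100}e^{-x/8}.
\]
So $\E(\Gamma-\lambda m)_+^2\le128d^{-100}$, and Cauchy--Schwarz gives $\E[(\Gamma-\lambda m)_+\|U\|_2^2]\le d^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
\emph{Step 1: Dividing the information among coordinates.} Define
\[
u_s=\E[g_s\mid M,\cG_s,g_s'],\qquad \mathbf K=\E\Big[\sum_su_su_s^\top\ \Big|\ M\Big],
\]
and define $u_s',\mathbf K'$ by exchanging $g$ and $g'$. Conditioning on a value of $M$ of probability $\pi$ changes the law of the whole list by at most $\log(1/\pi)$ in KL divergence. Apply the chain rule, revealing $g_s'$ before $g_s$, and then Fact~\ref{fact:prob}(c). This gives $\tr\mathbf K\le2\log(1/\pi)$. Thus $\E\tr\mathbf K\le2S$ and $\Pr[\tr\mathbf K>\lambda S]\le2^Se^{-\lambda S/2}$.

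By Jensen's inequality, $\mathbf K_{ii}\le\E[\sum_sg_{s,i}^2\mid M]$ and $\E\exp(\mathbf K_{ii}/(4m))\le\sqrt2$. The same bounds hold for $\mathbf K'$. So, except with negligible probability, $M$ satisfies
\begin{equation}\label{eq:good}
\tr\mathbf K,\ \tr\mathbf K'\le\lambda S\qquad\text{and}\qquad\mathbf K_{ii},\ \mathbf K'_{ii}\le\lambda m\ \text{ for all }i .
\end{equation}

\emph{Step 2: Cancellation over time.} Fix $p,q$. For $M$-measurable vectors $f,f'\in\R^N$, let
\[
D[f,f']=\E\Big[\sum_sa_s(p,q)\langle f,g_s\rangle\langle f',g_s'\rangle\ \Big|\ M\Big],\qquad U^f=(\langle f,u_s\rangle)_{s\le m}.
\]
By the tower property we may replace $g_s$ by $u_s$ in $D[f,f']$. Since $\E[\|U^f\|_2^2\mid M]=f^\top\mathbf Kf$, we get
\begin{equation}\label{eq:split}
|D[f,f']|\le\sqrt\lambda\,\|f'\|_2\sqrt{f^\top\mathbf Kf}+X(f,f'),
\end{equation}
where
\[
X(f,f')=\E\Big[\Big(\Big|\sum_sa_s(p,q)U^f_s\langle f',g_s'\rangle\Big|-\sqrt\lambda\,\|f'\|_2\|U^f\|_2\Big)_+\ \Big|\ M\Big].
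\]
Exchanging the roles of $g$ and $g'$ gives the mirrored bound
\begin{equation}\label{eq:mirror}
|D[f,f']|\le\sqrt\lambda\,\|f\|_2\sqrt{f'^\top\mathbf K'f'}+X'(f',f).
\end{equation}

Let $q^c$ denote $q$ with all entries outside block $c$ set to zero, and define $p^b$ likewise. Suppose that $\|f\|_2\le1$ and that $f$ depends only on $M$ and $p$. We claim that, for each fixed $p$ and on average over $q$ and $M$,
\begin{equation}\label{eq:excess}
\max\Big\{\E X(f,q)^2,\ \E\sum_cX(f,q^c)^2\Big\}\le\frac{\lambda m\E[f^\top\mathbf Kf]+d^{-2}}N .
\end{equation}

To see this, identify the supports of vectors in $\cV$ with $\mathbb Z_{N/\ell}^\ell$. Each coset of the diagonal subgroup consists of $N/\ell$ disjoint supports. The rows of the Sylvester--Hadamard matrix form a subgroup of $\{\pm1\}^\ell$, and each of its cosets consists of $\ell$ orthogonal sign patterns. Products of the two kinds of cosets partition $\cV$ into orthonormal bases of $\R^N$.

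As $q$ ranges over one such basis, the matrix $\mathbf W_{q,s}=a_s(p,q)\langle q,g_s'\rangle$ satisfies the hypothesis of Lemma~\ref{lem:rows}. Indeed, given $\cG_s$, its earlier columns are fixed, and column $s$ has independent centered Gaussian entries of variance at most one. The vector $U^f$ does not depend on $q$, and $\E\|U^f\|_2^4\le3m^2N^2$. Lemma~\ref{lem:rows} and Jensen's inequality give the first half of \eqref{eq:excess}.

For the second half, let $q$ range over one coset of supports with a fixed sign pattern. The $N$ vectors $\sqrt\ell\,q^c$ form an orthonormal basis, so Lemma~\ref{lem:rows} applies with rows indexed by $(q,c)$. Rescaling contributes a factor $1/\ell$, and averaging over the coset contributes $\ell/N$. This proves \eqref{eq:excess}. Its mirrored form holds for $X'$.

\emph{Step 3: Heavy and light coordinates.} Let $I_b$ be the diagonal entry of $\mathbf K$ at the coordinate that $p$ selects in block $b$. Define $I_c'$ from $\mathbf K'$ and $q$ in the same way. Put
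\[
\eta_0=\lambda\ell S/N,\qquad\mathcal H=\{b:I_b>\eta_0\},\qquad\mathcal H'=\{c:I_c'>\eta_0\},
\]
and let $\bar p=\sum_{b\notin\mathcal H}p^b$ and $\bar q=\sum_{c\notin\mathcal H'}q^c$. Then
\begin{equation}\label{eq:decomp}
D(p,q)=D[\bar p,q]+\sum_{b\in\mathcal H}D[p^b,\bar q]+\sum_{b\in\mathcal H,\,c\in\mathcal H'}D[p^b,q^c].
\end{equation}
Collect the error terms, summing over all blocks:
\[
Y^2=X(\bar p,q)^2+\sum_bX'(\bar q,p^b)^2+\sum_{b,c}\big(X(p^b,q^c)^2+X'(q^c,p^b)^2\big).
\]
The signs of $p$ are independent of $\mathcal H$. So, given $M$, both $\bar p^\top\mathbf K\bar p$ and $\sum_b(p^b)^\top\mathbf Kp^b$ have mean at most $\tr\mathbf K/N$, and similarly for $q$. By \eqref{eq:excess}, $\E Y^2=O(\lambda mS/N^2)$.

Now fix $M$ satisfying \eqref{eq:good}. The variables $\min(I_b/\eta_0,1)$ are independent, lie in $[0,1]$, and have total mean at most $1$. Except with negligible probability their sum is at most $\lambda$. In that case $|\mathcal H|\le\lambda$ and $\sum_{b\notin\mathcal H}I_b\le\lambda\eta_0$. Apply Fact~\ref{fact:prob}(d) to the signs in $\mathbf K^{1/2}\bar p$. Except with negligible probability,
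\[
\bar p^\top\mathbf K\bar p\le\frac\lambda\ell\sum_{b\notin\mathcal H}I_b\le\frac{\lambda^3S}N .
\]
The same bounds hold for $q$.

Use \eqref{eq:split} on the first term of \eqref{eq:decomp} and \eqref{eq:mirror} on the first sum. On each term of the last sum, use \eqref{eq:split} if $I_b\le I_c'$ and \eqref{eq:mirror} otherwise. There are at most $4\lambda^2$ terms in all. With $I^*=\min(\max_bI_b,\max_cI_c')$, Cauchy--Schwarz gives
\[
|D(p,q)|\le2\lambda^3\sqrt{S/N}+2\lambda Y+\lambda^3\sqrt{I^*}/\ell .
\]
The first term is at most $\zeta/3$. By Markov's inequality, the second exceeds $\zeta/3$ with overall probability $O(\lambda^3mS/(N^2\zeta^2))$.

The third term exceeds $\zeta/3$ only if $I^*>\eta_1:=(\zeta\ell/(3\lambda^3))^2$. Given $M$, we have $\Pr[\max_bI_b>\eta_1]\le\sum_b\E I_b/\eta_1\le\eta_0/\eta_1$. Since $p$ and $q$ are independent, $\Pr[I^*>\eta_1]\le(\eta_0/\eta_1)^2$. By \eqref{eq:good}, this probability is zero unless $\eta_1\le\lambda m$. In both cases it is at most
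\[
\frac{\lambda m}{\eta_1}\Big(\frac{\eta_0}{\eta_1}\Big)^2=O\Big(\frac{\lambda^{21}mS^2}{N^2\ell^4\zeta^6}\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{sec:cap}

The claimed inequality is preserved by averaging, so we fix the algorithm's random string. All expectations below are for samples drawn from $P_0$. Fix $\omega$ for now and write $L=L_\omega$.

Let $\bar L$ be $L$ clipped to the interval $[0,L_{\max}]$, where $L_{\max}=1+\theta\lambda^5\le d$. The negative part of $L$ has mean at most $d^{-20}$, because $P_\omega$ is a positive measure. Also, $L\le L_{\max}$ unless some $|z_j|>\sqrt\lambda$. Hence $\E|L-\bar L|\le2d^{-20}$ and $\|P_\omega-\bar LP_0\|_1\le3d^{-20}$.

\paragraph{The Truncated Likelihood Ratio} Let $\kappa_t=1+\mathrm{ones}(t)/\lambda\le3/2$, where $\mathrm{ones}(t)$ is the number of ones in the binary expansion of $t$. Define functions of the state $M_t$ by
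\[
\Lambda_0=1,\qquad\widetilde\Lambda_t=\E[\Lambda_{t-1}\bar L(x_t)\mid M_t],\qquad\Lambda_t=\min(\widetilde\Lambda_t,\kappa_t).
\]
Let $\pi_t$ and $\pi_t^\omega$ be the laws of $M_t$ under $P_0$ and $P_\omega$. The update map $f_t$ sends $\pi^\omega_{t-1}\otimes P_\omega$ to $\pi_t^\omega$, and it sends $(\Lambda_{t-1}\pi_{t-1})\otimes(\bar LP_0)$ to $\widetilde\Lambda_t\pi_t$. It cannot increase $\|\cdot\|_1$. Since $\widetilde\Lambda_t\le2L_{\max}$, induction gives
\begin{equation}\label{eq:lost}
\|\pi_n^\omega-\Lambda_n\pi_n\|_1\le\sum_{t=1}^n\big(5d^{-20}+2L_{\max}\Pr[\widetilde\Lambda_t>\kappa_t]\big).
\end{equation}
As $\Lambda_n\le3/2$, it suffices to bound the right side on average over $\omega$.

\paragraph{Growth over a Window} For $s\le t$, the state $M_t$ is conditionally independent of $x_1,\dots,x_s$ given $M_s$. Therefore
\[
\E[\Lambda_s\mid M_t]\le\E[\widetilde\Lambda_s\mid M_t]=\E[\Lambda_{s-1}\mid M_t]+\E[\Lambda_{s-1}(\bar L(x_s)-1)\mid M_t].
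\]
Obtain $t'$ from $t$ by setting its lowest nonzero bit to zero. Then $\Lambda_{t'}\le\kappa_{t'}=\kappa_t-1/\lambda$. Summing over $t'<s\le t$ shows that $\widetilde\Lambda_t>\kappa_t$ implies
\[
\E\Big[\sum_{s=t'+1}^t\Lambda_{s-1}(\bar L(x_s)-1)\ \Big|\ M_t\Big]>\frac1\lambda .
\]
By Markov's inequality, replacing $\bar L$ by $L$ changes the left side by more than $1/(2\lambda)$ with probability at most $6\lambda nd^{-20}$. Outside that event, one of the at most $\lambda^4/2$ pairs $j<j'$ satisfies
\begin{equation}\label{eq:pair}
\E\Big[\sum_{s=t'+1}^t\Lambda_{s-1}\psi_{jj'}(x_s)\langle\omega^j,x_s^j\rangle\langle\omega^{j'},x_s^{j'}\rangle\ \Big|\ M_t\Big]>\lambda^{-5}.
\end{equation}

Fix $j<j'$ and all $\omega^l$ with $l\ne j,j'$. We apply Lemma~\ref{lem:key} to this window with $M=M_t$, $(p,q)=(\omega^j,\omega^{j'})$, and $(g_s,g_s')=(x_s^j,x_s^{j'})$. The field $\cG_s$ is generated by all earlier samples and the other parts of $x_s$. The coefficients $a_s=\Lambda_{s-1}\psi_{jj'}(x_s)/(2\theta)$ are $\cG_s$-measurable and lie in $[-1,1]$. The threshold $\zeta=1/(2\theta\lambda^5)$ is admissible by the assumption on $S$. So, on average over $\omega$, the event \eqref{eq:pair} has probability at most
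\[
\lambda^{O(1)}(t-t')\Big(\frac{S\theta^2}{N^2}+\frac{S^2\theta^6}{N^2\ell^4}\Big)+d^{-20}.
\]
At most $n/2^i$ times $t\le n$ have $t-t'=2^i$, so $\sum_t(t-t')\le\lambda n$. Summing over pairs and over $t$ in \eqref{eq:lost} proves the proposition.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:hard}

Implicit constants in this section may depend on $C$. Put
\[
R=\lceil65C^2\rceil,\qquad J=R\lambda,\qquad\tau=\eps\sqrt R/4>2C\eps .
\]
Let $\ell$ be the largest power of two with $J\ell\le k-1$, and let $N$ be the largest multiple of $\ell$ with $JN\le d-1$. By \eqref{eq:regime}, $\ell=\Theta(k/\lambda)$ and $N=\Theta(d/\lambda)$. We use $JN$ coordinates for $x^1,\dots,x^J$ and place the rest of the sample in $x^0$. The vector $u=J^{-1/2}(\omega^1,\dots,\omega^J)$ is a $(k-1)$-sparse unit vector. Let $Z=\langle u,x\rangle=J^{-1/2}\sum_jz_j$.

\paragraph{The Inliers} For each task we choose inlier distributions $G_0$ and $G_\omega$, and a function $y$ of $x^0$ with $\E_{G_0}|y|=1$, such that
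\[
dG_\omega/dG_0=\exp(\tau yZ+\mathrm{rem}).
\]
\begin{itemize}
\item Mean estimation. The means are $0$ and $\tau u$. Here $y=1$ and $\mathrm{rem}=-\tau^2/2$.
\item Linear regression. The regressors are $0$ and $\sqrt{\pi/2}\,\tau u$. Here $y$ is the response multiplied by $\sqrt{\pi/2}$, and $\mathrm{rem}=-\pi\tau^2Z^2/4$.
\item PCA. Let $x_*$ be a coordinate of $x^0$, with basis vector $e_*$. The spikes are $e_*$ and $v=\sqrt{1-\delta^2}\,e_*+\delta u$. With $\gamma=\rho/(1+\rho)$, the log density ratio is
\[
\tfrac\gamma2\big((v^\top x)^2-x_*^2\big)=\gamma\delta\sqrt{1-\delta^2}\,x_*Z+\tfrac\gamma2\delta^2(Z^2-x_*^2).
\]
Take $y=x_*/\E_{G_0}|x_*|$, and choose $\delta=\Theta(\tau/\rho)$ so that the first term equals $\tau yZ$. Then $\|vv^\top-e_*e_*^\top\|_\fr=\sqrt2\,\delta\ge\tau/\rho$.
\end{itemize}
In each task the two parameters are more than twice the allowed error apart.

Split $[J]$ into $R$ batches of size $\lambda$. For batch $r$, let $Z_r=\lambda^{-1/2}\sum z_j$ and $V_r=\lambda^{-1}\sum z_j^2$, with both sums over that batch. Let $\cT$ be the event that $|y|\le\sqrt\lambda$ and $V_r\le3$ for all $r$. Its complement is negligible under $G_0$. The same holds under $G_\omega$ by Cauchy--Schwarz: the two Gaussians differ by $O(\eps)$ in a subspace of dimension at most two, so $\chi^2(G_\omega\|G_0)=O(1)$.

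On $\cT$ we have $|Z|\le\sqrt{3J}$. By \eqref{eq:regime}, both $(\tau yZ)^2$ and $\mathrm{rem}$ are then $o(\eps)$. Hence
\begin{equation}\label{eq:linear}
(1-\eps)\,dG_\omega/dG_0\le1-\eps/2+\tau yZ\qquad\text{on }\cT .
\end{equation}

\paragraph{The Outliers} We cancel the linear term in \eqref{eq:linear} with the polynomial
\[
Q(z)=\prod_{r=1}^R\Big(1-\frac{Z_r}2+\frac{Z_r^2-V_r}4\Big)=\prod_{r=1}^R\frac{(Z_r-1)^2+3-V_r}4 .
\]
By the second expression, $Q(\pm z)\ge0$ on $\cT$. By the first, $Q$ is multilinear and $Q=1-\frac{\sqrt R}2Z+Q_{\ge2}$, where every monomial of $Q_{\ge2}$ has degree at least two.

Let $\phi=1-\eps/2+\eps|y|/2$ and $P_0=\phi\,G_0$. This is an $\eps$-corruption of $G_0$, and it has the form required in Section~\ref{sec:family}. Define
\[
F_\omega=1-\frac\eps2+\tau yZ+\frac\eps2|y|\,Q(\sgn(y)z)=\phi+\frac\eps2|y|\,Q_{\ge2}(\sgn(y)z).
\]
The signed measure $F_\omega G_0-(1-\eps)G_\omega$ has total mass $\eps$. It is nonnegative on $\cT$ by \eqref{eq:linear}, and its absolute mass outside $\cT$ is negligible by Cauchy--Schwarz. Let $B_\omega$ be its normalized restriction to $\cT$, and put $P_\omega=(1-\eps)G_\omega+\eps B_\omega$. Then $P_\omega$ is an $\eps$-corruption of $G_\omega$, and $\|P_\omega-(F_\omega/\phi)P_0\|_1$ is negligible.

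Group the monomials of $Q_{\ge2}$ by their two smallest indices. This gives $F_\omega/\phi=1+\sum_{j<j'}\psi_{jj'}z_jz_{j'}$, where by multilinearity $\psi_{jj'}$ involves neither $z_j$ nor $z_{j'}$. On $\cT$ we have $|z_j|\le\sqrt{3\lambda}$, so
\[
|\psi_{jj'}|\le\eps\sqrt\lambda\,\big(1+\tfrac{\sqrt3}2\lambda+\tfrac34\lambda^2\big)^R\le\theta:=\eps\lambda^{2R+1}.
\]
Clipping each $\psi_{jj'}$ to $[-\theta,\theta]$ has no effect on $\cT$, and its effect elsewhere is negligible in $L^1(P_0)$. So $\{P_\omega\}$ is a $\theta$-bilinear perturbation of $P_0$.

\paragraph{Conclusion} We may assume $n\le d^4$, since the claimed bound is smaller. For large $c$, the assumption on $S$ gives $S\le N/(\theta^2\lambda^{17})$. Let $E$ be the event that the output is farther than the allowed error from the parameter of $G_0$. Then $\Pr_{P_0}[E]\le1/3$, and $\Pr_{P_\omega}[E]\ge2/3$ for every $\omega$. Proposition~\ref{prop:lower} yields
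\[
\frac16-o(1)\le\lambda^{O(1)}\,n\Big(\frac{S\eps^2}{d^2}+\frac{S^2\eps^6}{d^2k^4}\Big),
\]
which rearranges to the claim.\qed

\begin{remark}[Constant Corruption Rates]\label{rem:constant}
For mean estimation, the proof of Theorem~\ref{thm:upper} needs only that $\eps$ is below an absolute constant. The lower bound extends to all $1/d\le\eps\le1/(10R)$ as follows. Let $\tau'=\tau/(1-\eps/2)$, $a=\tau'/\sqrt J$, and $G_\omega=\cN(\tau'u,\I)$. Take
\[
F_\omega=\Big(1-\frac\eps2\Big)\prod_j(1+az_j)+\frac\eps2Q(z),
\]
which is multilinear with constant term one and no linear part. On $\cT$ we have $|az_j|\le1/2$, so the product is at least $\exp(\tau'Z-3\tau'^2)$. Since $3\tau'^2\le\eps/2$, this gives $F_\omega\ge(1-\eps)\,dG_\omega/dG_0$ on $\cT$. There the product contributes at most $a^2\exp(\tau'\sqrt{3J})$ to $|\psi_{jj'}|$. The rest of the proof is unchanged, with $\theta=\eps\lambda^{O(1)}e^{O(\eps\sqrt{\log d})}=\eps\,d^{o(1)}$.
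\end{remark}

\section{Discussion}

We determined the one-pass sample complexity of three robust sparse estimation tasks over a wide range of memory sizes. Several questions remain. Our lower bound stops at $S=d/(\eps^2\polylog d)$, because its proof keeps the likelihood ratio of the state bounded. We do not know the tradeoff between that point and $\tilde O(dk/\eps^2)$ bits, which suffice to store a sample of information-theoretically optimal size. This gap includes the case of constant $\eps$ with $d\polylog d$ bits. Our argument does not cover multiple passes or sparsity below $\log d$. Finally, the polynomial $(k/\eps)^c$ in Theorem~\ref{thm:upper} is large, and it would be interesting to match the lower bound for all $S\ge(k/\eps)^4$.

\end{document}
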